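# One Direction at a Time: An Elementary Proof of the Sample Complexity of Quotient Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Quotient least squares (QLS) estimates a steering vector from contrast pairs after projecting out the nuisance span of each pair. Nguyen et al. bound its error using the matrix Chernoff inequality. We prove the same bounds, with explicit absolute constants, without matrix concentration. Under Gaussian noise it suffices to control the inverse information matrix in one fixed direction, and two short inductions with Markov's inequality do this. The full-vector, tangent, and decoupled bounds are then cases of a single estimate. We also give a direct proof of the companion minimax lower bound. The original theorem has a further clause about a constrained local estimator. We prove that clause with a model-dependent constant, show that it is false with an absolute constant, and give a corrected version.

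## 1 Introduction

A contrast pair used for activation steering usually differs in more than the intended concept. Nguyen et al. model this by letting each pair reveal the target only through a random orthogonal projector. Their main result, the QLS Upper Bound (their Theorem 3), bounds the error of least squares through the pseudoinverse of the mean projector. Their Theorem 4 is the companion lower bound.

The difficult step of the upper bound is imported from random matrix theory. It says that the empirical information dominates half its mean in all directions at once. This is more than the estimator needs. The squared error has the law of a quadratic form in a Gaussian vector that is independent of the projectors. After conditioning on that vector, only one direction matters. Once a small ridge is added, the information in that direction is a scalar that grows steadily with each sample.

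We turn this observation into a self-contained proof (Sections A.1 and A.2). It gives every QLS guarantee of the original theorem under the original hypotheses. Clause (ii) of that theorem concerns a different estimator and needs a correction, which we treat separately in Section 5.3.

## 2 Related Work

Random-design regression is the closest setting. The model, estimators, and rates here are those of Nguyen et al. Like Hsu et al. (2014), they combine a spectral bound on the design with a conditional bound on the noise. The matrix Chernoff inequality they use is normally derived from the Golden–Thompson inequality or Lieb's concavity theorem (Ahlswede and Winter, 2002; Tropp, 2012). Other routes to matrix concentration use exchangeable pairs, or symmetrization and trace moments (Mackey et al., 2014; Tropp, 2016). We avoid the sharp spectral bound altogether.

Several analyses already work without matrix Chernoff. Mourtada and Rosasco (2022), whose aim is nearest to ours, treat ridge regression in expectation by exchangeability and operator convexity. El Karoui and Kösters (2011) study fixed quadratic forms of a regularized inverse. Srivastava and Vershynin (2013) and Yaskov (2014) follow a resolvent potential through successive rank-one updates. Here we need high-probability bounds for an unregularized estimator, with a sample size that may be logarithmic in the dimension.

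Both of our inductions have precedents. The first tracks the running minimum of a regularized quadratic, as in online ridge regression (Azoury and Warmuth, 2001; Vovk, 2001). The second combines Lemma 2 of Sen (2011), extended from projectors to positive contractions, with the mean-square convergence of randomized Kaczmarz (Strohmer and Vershynin, 2009; Chen and Powell, 2016). Deducing a spectral gap from a contracting product is the idea of the converse detectability lemma (Anshu et al., 2016). Our Gaussian tail computation is a crude form of that in Laurent and Massart (2000). We reprove what we use. The contribution is the reduction to one direction and the way these pieces combine to settle it.

Our lower bound keeps the Assouad hypercube (Yu, 1997), its scaling, and the two-point argument of Nguyen et al. There we only shorten the calculation.

## 3 Problem Setup

For $i=1,\dots,m$ we observe an orthogonal projector $P_i$ on $\mathbb R^d$ and a vector
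$$Y_i=\beta+u_i+\xi_i,\qquad P_iu_i=0.$$
The projectors are i.i.d. The noises $\xi_i\sim N(0,\sigma^2I)$ are independent of each other and of the projectors. The nuisances $u_i$ are otherwise arbitrary. Write $b=\|\beta\|>0$ and $\theta=\beta/b$.

For a subspace $V$, let $\Pi_V$ be its orthogonal projector, and let $M_V=\Pi_VM|_V$ be the compression of a matrix $M$. The information operator is $\mathcal I=\mathbb EP_i$, with range $\mathcal R$. If $v\perp\mathcal R$, then $\mathbb E\|P_iv\|^2=v^\top\mathcal Iv=0$. Hence, almost surely, each $P_i$ vanishes on $\mathcal R^\perp$ and has range in $\mathcal R$.

Put $\beta_{\mathcal R}=\Pi_{\mathcal R}\beta$ and $b_{\mathcal R}=\|\beta_{\mathcal R}\|$. When $b_{\mathcal R}>0$, put $\theta_{\mathcal R}=\beta_{\mathcal R}/b_{\mathcal R}$, and let the tangent space $T$ be either $\theta_{\mathcal R}^\perp$ or $\mathcal R\cap\theta_{\mathcal R}^\perp$. This covers the conventions of the source both for $\beta\in\mathcal R$ and for $\beta\notin\mathcal R$.

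Fix $0<\delta<1/2$, since the guarantees are vacuous for larger $\delta$. For $H\succeq0$ define the rate
$$\rho(H)=\sigma\sqrt{\frac{\operatorname{tr}H+\|H\|_{\rm op}\log(1/\delta)}{m}}.$$
Call a nonzero subspace $V$ *well sampled* if
$$m\,\lambda_{\min}(\mathcal I_V)\ge 8\log(\dim V/\delta).$$
This is the sample condition of the source with its constant made explicit.

## 4 Estimators

With $A=\sum_iP_i$, the QLS estimator is
$$\tilde\beta=A^\dagger\sum_iP_iY_i,\qquad \hat\theta=\tilde\beta/\|\tilde\beta\|.$$
Let $e=\tilde\beta-\beta_{\mathcal R}$ and $\zeta=\sum_iP_i\xi_i$. The range of $A$ lies in $\mathcal R$ and contains the range of every $P_i$. Therefore
$$e\in\mathcal R,\qquad Ae=\zeta,\qquad \zeta\mid P_{1:m}\sim N(0,\sigma^2A).\tag{1}$$

The local estimators use a unit baseline $\theta_0$, the space $T_0=\theta_0^\perp$, and radii $r_0\le r\le b/2$. For $z\in T_0$ set $\beta(z)=\sqrt{b^2-\|z\|^2}\,\theta_0+z$. Statements about these estimators assume $d\ge2$ and $\beta=\beta(z_0)$ with $\|z_0\|\le r_0$. With $F(y)=\sum_i\|P_i(Y_i-y)\|^2$, the spherical estimator of the source and its linearization are
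$$\hat z_{\rm sph}\in\arg\min_{z\in T_0,\ \|z\|\le r}F(\beta(z)),\qquad \hat z_{\rm lin}\in\arg\min_{z\in T_0}F(b\theta_0+z).$$
The empirical and population radial–tangent couplings are
$$\hat\kappa=A_{T_0}^{-1}\Pi_{T_0}A\theta_0,\qquad \kappa=\mathcal I_{T_0}^{-1}\Pi_{T_0}\mathcal I\theta_0.$$

## 5 Theory

### 5.1 Information in One Direction

The following lemma is all we need to know about the design.

**Lemma 1 (One-Direction Bound).** *Let $X_1,\dots,X_m$ be i.i.d. symmetric $n\times n$ matrices with $0\preceq X_i\preceq I$ and mean $G\succeq\lambda I$. Suppose $m\lambda\ge8\log(n/\delta)$, and let $B=\sum_iX_i$. For each fixed $x\in\mathbb R^n$, with probability at least $1-\delta/n$, the matrix $B$ is invertible and*
$$x^\top B^{-1}x\le\frac{40}{m}\,x^\top G^{-1}x.$$

*Proof Sketch.* Each sample raises $1/x^\top(I+B)^{-1}x$, on average by at least half of $1/x^\top G^{-1}x$. Removing the ridge $I$ requires only the crude bound $B\succeq I/4$. That bound holds because the product of the matrices $I-X_i$ shrinks in mean square. Section A.1 has the details.

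### 5.2 Dense Sample Complexity

**Theorem 2 (QLS Upper Bound).** *Each of the following holds with probability at least $1-2\delta$.*

*(a) If $\mathcal R$ is well sampled and $L$ is a fixed matrix, then $\|Le\|\le13\rho(L\mathcal I^\dagger L^\top)$. The choices $L=I$ and $L=\Pi_T$ give, respectively,*
$$\|e\|\le13\rho(\mathcal I^\dagger),\qquad \|\Pi_Te\|\le13\rho(\Pi_T\mathcal I^\dagger\Pi_T).$$

*(b) If $T$ is well sampled, then $\|\Pi_Te\|\le13\rho(\mathcal I_T^{-1})$ whenever $\Pi_TA\theta_{\mathcal R}=0$. The last condition is automatic if $\Pi_TP_i\theta_{\mathcal R}=0$ almost surely.*

*(c) If $T_0$ is well sampled, then*
$$\|\hat z_{\rm lin}-z_0\|\le13\rho(\mathcal I_{T_0}^{-1})+\frac{r_0^2}{b}\|\hat\kappa\|.$$

*In addition, whenever $\|e\|\le b_{\mathcal R}/2$,*
$$\sin\angle(\hat\theta,\theta_{\mathcal R})\le\frac{2\|\Pi_Te\|}{b_{\mathcal R}}\le\frac{2\|e\|}{b_{\mathcal R}}.\tag{2}$$

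Part (a) and (2) give displays (11)–(13) of Nguyen et al., and part (b) is their (14) under clause (i). Part (c) is our replacement for clause (ii). At the oracle baseline $\theta_0=\theta$, $r_0=0$, it attains the intrinsic tangent rate without decoupling. Using $\delta/4$ in place of $\delta$ makes the four error bounds simultaneous and changes only absolute constants.

*Proof Sketch.* In each case the noise term is $LA_V^{-1}\Pi_V\zeta$ for some subspace $V$. Its squared norm has the law of $\sigma^2x^\top A_V^{-1}x$, where $x$ is Gaussian and independent of $A$. Condition on $x$ and apply Lemma 1. Section A.2 has the details.

**Theorem 3 (Minimax Lower Bound).** *Let $K=T_0\cap\mathcal R$ be nonzero and $r_0\le b/2$. Every direction estimator $\hat\theta$ based on $(P_i,Y_i)_{i\le m}$ satisfies*
$$\sup_{z\in K,\ \|z\|\le r_0}\ \sup_u\ \mathbb E\sin^2\angle(\hat\theta,\beta(z))\ge\frac1{40}\min\left\{\frac{r_0^2}{b^2},\ \frac{\sigma^2\operatorname{tr}\mathcal I_K^{-1}}{mb^2}\right\}.$$
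*Separately, let $v\in T_0\cap\ker\mathcal I$ be a unit vector and $0<\tau\le b/\sqrt2$. Then for every $m$,*
$$\max_\pm\ \sup_u\ \mathbb E\sin^2\angle(\hat\theta,\beta(\pm\tau v))\ge\tau^2/b^2.$$

*Proof Sketch.* The single nuisance rule $u_i=-(I-P_i)\beta$ makes $Y_i=P_i\beta+\xi_i$. All vertices of a centered tangent hypercube have the same radial coordinate. Each sign is therefore an exact test between two Gaussian means, with no curvature remainder. Section A.3 has the details.

### 5.3 The Constrained Local Clause

Let $G_0=\mathcal I_{T_0}$ and $G_{\rm loc}=J^\top\mathcal IJ$, where $J$ is the derivative of $z\mapsto\beta(z)$ at $z_0$. After a factor $1+r_0/b\le3/2$ is absorbed into $C$, clause (ii) of the source asserts
$$\|\hat z_{\rm sph}-z_0\|\le C\big[\rho(G_{\rm loc}^{-1})+r_0^2/b\big]\tag{3}$$
and, in the linearized model,
$$\|\hat z-z_0\|\le C\big[\rho(G_0^{-1})+r_0^2/b\big]+(r_0^2/b)\|\kappa\|.\tag{4}$$
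In (4), $\hat z$ can be read as either local estimator. The source's appendix does not derive these bounds, and their truth depends on what $C$ may depend on.

**Proposition 4 (Scope of the Local Clause).** *Assume, as in the source, that $\beta\in\mathcal R$, that $\mathcal R$ is well sampled, and that $G_{\rm loc}\succ0$.*

*(a) Then $\mathcal I\succ0$. With probability at least $1-2\delta$, both (3) and (4) hold, for both estimators, with $C=30\sqrt{\operatorname{tr}\mathcal I^{-1}}$.*

*(b) No absolute constant $C$ works in (3), or in either reading of (4). This remains so however large the absolute constants in the sample conditions are.*

*Proof Sketch.* Part (a) is the triangle inequality in the norm defined by $A$. For part (b), two points of the sphere can be nearly indistinguishable although the local information at each is adequate. Also, $\hat\kappa$ can be large when $\kappa=0$. Section A.4 has the details.

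## 6 Analysis

Table 1 compares the two proofs of the upper bound.

| Task | Nguyen et al. | This paper |
|---|---|---|
| Control of the design | All directions at once | One fixed direction |
| Tool for the design | Whitening and matrix Chernoff (cited) | Two inductions and Markov's inequality |
| Noise | Gaussian norm concentration (cited) | One scalar moment generating function |
| Tangent bounds | Blocks of $A^\dagger$, case by case | The same estimate with another $V$ or $L$ |

*Table 1: Ingredients of the two proofs.*

The saving comes from separating two tasks that matrix Chernoff performs together. The first is to obtain the rate $1/m$. We need it in one direction only, so the argument is scalar and does not involve the dimension. The second is to rule out an almost unobserved direction. This must be done uniformly, but only at the scale of a single sample, so a second moment suffices. The logarithm of the dimension enters only there.

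## 7 Limitations

Lemma 1 is weaker than matrix Chernoff, which gives a uniform bound with a better constant. Our gain is that the complete argument needs no matrix exponential, trace inequality, or operator convexity. The reduction to one direction uses Gaussian noise, which the original theorem also assumes.

We do not prove clause (ii) with an absolute constant, because that statement is false. Theorem 2(c) obtains an absolute constant by using the linearized estimator and the empirical coupling. We do not claim that the constant in Proposition 4(a) is optimal. The sparse and multi-environment results of the source are outside our scope.

## 8 Conclusion

The error of QLS is governed by the information in a single Gaussian direction. That information can be bounded one sample at a time (Lemma 1), and all the QLS guarantees follow from it (Theorem 2). Together with Theorem 3, this gives an elementary account of dense sample complexity in the random quotient model.

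## A Full Proofs

### A.1 One-Direction Bound

*Proof of Lemma 1.* We may assume $x\ne0$ and scale so that $x^\top G^{-1}x=1$. By Cauchy–Schwarz, every $M\succ0$ satisfies
$$\min_{w:\,x^\top w=1}w^\top Mw=\frac1{x^\top M^{-1}x}.\tag{5}$$

*Growth with a ridge.* Let $M_k=I+X_1+\dots+X_k$. Let $q_k$ and $w_k$ be the minimum and the minimizer in (5) for $M_k$. Write $w=w_{k-1}$ and $h=w_k-w$. Optimality of $w$ gives $h^\top M_{k-1}w=0$. Since $M_{k-1}\succeq I\succeq X_k$,
$$\begin{aligned}q_k-q_{k-1}&=h^\top M_{k-1}h+(w+h)^\top X_k(w+h)\\&\ge h^\top X_kh+(w+h)^\top X_k(w+h)\ \ge\ \tfrac12w^\top X_kw.\end{aligned}$$
By (5), $w^\top Gw\ge1$. So $q_k-q_{k-1}\ge Z_k/2$, where $Z_k=w^\top X_kw/w^\top Gw$.

Given $X_1,\dots,X_{k-1}$, the variable $Z_k$ lies in $[0,1/\lambda]$ and has mean $1$. Since $e^{-t}\le1-t/2$ on $[0,1]$, the conditional mean of $e^{-\lambda Z_k}$ is at most $1-\lambda/2$. Markov's inequality gives
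$$\Pr(q_m\le m/8)\le\Pr\Big(\sum_kZ_k\le m/4\Big)\le e^{m\lambda/4}(1-\lambda/2)^m\le e^{-m\lambda/4}.$$

*Removing the ridge.* Let $W_0=I$ and $W_k=(I-X_k)W_{k-1}$. For every $v$,
$$v-W_kv=X_kv+(I-X_k)(v-W_{k-1}v).$$
In an eigenbasis of $X_k$, each coordinate on the right is a convex combination of the coordinates of $v$ and $v-W_{k-1}v$. Convexity of the square gives $\|v-W_kv\|^2\le v^\top X_kv+\|v-W_{k-1}v\|^2$, and hence
$$\|v-W_mv\|^2\le v^\top Bv.$$
Next, $\mathbb E(I-X_k)^2\preceq\mathbb E(I-X_k)\preceq(1-\lambda)I$, so independence gives $\mathbb E\|W_m\|_F^2\le n(1-\lambda)^m$. By Markov's inequality, $\|W_m\|_F\le1/2$ except with probability $4ne^{-m\lambda}$. In that case $\|v-W_mv\|\ge\|v\|/2$ for all $v$, so $B\succeq I/4$.

*Conclusion.* On both good events, $M_m=I+B\preceq5B$, and (5) gives $x^\top B^{-1}x\le5/q_m\le40/m$. The failure probability is at most $(\delta/n)^2+4n(\delta/n)^8\le\delta/n$. $\square$

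### A.2 QLS Upper Bound

*Proof of Theorem 2.* Let $g$ be a standard Gaussian vector. Let $H\succeq0$ have eigenvalues $\mu_j$, with maximum $\mu>0$. Since $(1-t)^{-1/2}\le e^t$ on $[0,1/2]$,
$$\mathbb E\exp\frac{g^\top Hg}{4\mu}=\prod_j\Big(1-\frac{\mu_j}{2\mu}\Big)^{-1/2}\le\exp\frac{\operatorname{tr}H}{2\mu}.$$
By Markov's inequality, with probability at least $1-\delta$,
$$g^\top Hg\le2\operatorname{tr}H+4\|H\|_{\rm op}\log(1/\delta).\tag{6}$$
This also holds trivially for $H=0$.

*The common estimate.* Let $V$ be well sampled, let $L$ be a fixed linear map on $V$, and put $H=L\mathcal I_V^{-1}L^\top$. We claim that, with probability at least $1-2\delta$,
$$A_V\text{ is invertible and }\ \|LA_V^{-1}\Pi_V\zeta\|\le13\rho(H).\tag{7}$$
Given projectors for which $A_V$ is invertible, (1) shows that the vector in (7) is $N(0,\sigma^2LA_V^{-1}L^\top)$. Its squared norm therefore has the law of $\sigma^2x^\top A_V^{-1}x$, where $x=L^\top g$ and $g$ is a standard Gaussian vector independent of the projectors. Making this substitution does not change the probability of (7).

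Now condition on $g$ and apply Lemma 1 to $X_i=(P_i)_V$. Together with (6), this shows that with probability at least $1-2\delta$, the matrix $A_V$ is invertible and
$$\sigma^2x^\top A_V^{-1}x\le\frac{40\sigma^2}{m}\,g^\top Hg\le160\rho(H)^2.$$
Since $160<13^2$, (7) follows.

*Part (a).* Apply (7) with $V=\mathcal R$. By (1), $e=A_{\mathcal R}^{-1}\zeta$.

*Part (b).* Apply (7) with $V=T$ and $L=I$. We have $T^\perp\subseteq\operatorname{span}(\theta_{\mathcal R})+\mathcal R^\perp$. So if $\Pi_TA\theta_{\mathcal R}=0$, then $\Pi_TA$ vanishes on $T^\perp$. Projecting (1) then gives $\Pi_Te=A_T^{-1}\Pi_T\zeta$.

*Part (c).* Apply (7) with $V=T_0$ and $L=I$. Write $\beta=(b-s)\theta_0+z_0$, where $s=b-\sqrt{b^2-\|z_0\|^2}$. The normal equation for $\hat z_{\rm lin}$ is $A_{T_0}\hat z_{\rm lin}=\Pi_{T_0}(A\beta+\zeta-bA\theta_0)$. Hence
$$\hat z_{\rm lin}-z_0=A_{T_0}^{-1}\Pi_{T_0}\zeta-s\hat\kappa,\qquad \frac{\|z_0\|^2}{2b}\le s\le\frac{\|z_0\|^2}{b}.\tag{8}$$

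*Angles.* Since $\tilde\beta\in\mathcal R$, we have $\sin\angle(\hat\theta,\theta_{\mathcal R})=\|\Pi_Te\|/\|\tilde\beta\|$. If $\|e\|\le b_{\mathcal R}/2$, the denominator is at least $b_{\mathcal R}/2$. This proves (2). $\square$

Two side statements in the original theorem also follow.

*Population decoupling.* Suppose $\Pi_T\mathcal I\theta_{\mathcal R}=0$ and $\mathcal I_T\succ0$. Then $\mathcal I$ commutes with $\Pi_T$, so $(\mathcal I^\dagger)_T=\mathcal I_T^{-1}$ and part (a) already gives the intrinsic rate. By the law of large numbers on $\mathcal R$, both $m(A^\dagger)_T$ and $mA_T^{-1}$ converge almost surely to $\mathcal I_T^{-1}$. Thus the Schur-complement inflation vanishes as $m\to\infty$.

*Local angles.* On the ball $\|z\|\le b/2$, the derivative of $\beta(z)$ has squared norm $b^2/(b^2-\|z\|^2)\le4/3$. So $\sin\angle(\beta(\hat z),\beta)\le2\|\hat z-z_0\|/b$ whenever $\|\hat z\|\le r$. For $\hat z_{\rm lin}$, first project onto the ball of radius $r$, which cannot increase its error.

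### A.3 Minimax Lower Bound

*Proof of Theorem 3.* Under each parameter $\beta$, take $u_i=-(I-P_i)\beta$, so that $Y_i=P_i\beta+\xi_i$.

*The hypercube.* Let $(v_j)$ be an orthonormal eigenbasis of $\mathcal I_K$, with eigenvalues $\lambda_j>0$. Set
$$t^2=\min\{\sigma^2/m,\ r_0^2/\operatorname{tr}\mathcal I_K^{-1}\},\qquad a_j=t/\sqrt{\lambda_j},\qquad a^2=\sum_ja_j^2\le r_0^2.$$
Draw independent uniform signs $\omega_j$, and let $\beta=\sqrt{b^2-a^2}\,\theta_0+\sum_j\omega_ja_jv_j$.

The loss is unchanged by $\hat\theta\mapsto-\hat\theta$, so assume $\hat\theta^\top\theta_0\ge0$. Since $\angle(\theta,\theta_0)\le30^\circ$, the angle $\alpha=\angle(\hat\theta,\theta)$ is at most $120^\circ$. Therefore
$$\sin^2\alpha=\|\hat\theta-\theta\|^2\cos^2\frac\alpha2\ge\frac1{4b^2}\sum_ja_j^2\,\mathbf 1\{\operatorname{sign}(v_j^\top\hat\theta)\ne\omega_j\}.$$

Condition on the projectors and on all signs except $\omega_j$. The data are then Gaussian with covariance $\sigma^2I$. Their two equally likely means are at distance $2\sigma\gamma_j$, where $\gamma_j^2=a_j^2v_j^\top Av_j/\sigma^2$. With $\Phi$ the standard normal distribution function, every guess of $\omega_j$ errs with probability at least $\Phi(-\gamma_j)\ge1/2-\gamma_j/\sqrt{2\pi}$.

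Since $\mathbb E\gamma_j^2=mt^2/\sigma^2\le1$, the unconditional error probability is at least $1/2-1/\sqrt{2\pi}>1/10$. The average risk is thus at least $a^2/(40b^2)$, which is the stated bound.

*Null directions.* Since $P_iv=0$, the two parameters $\beta(\pm\tau v)$ give the same data law. For every unit vector $y$, the condition $\tau^2\le b^2/2$ gives
$$\tfrac12\sum_\pm\big(y^\top\beta(\pm\tau v)\big)^2=(b^2-\tau^2)(y^\top\theta_0)^2+\tau^2(y^\top v)^2\le b^2-\tau^2.$$
So the two squared sines average at least $\tau^2/b^2$. Take $y=\hat\theta$ and then expectations. $\square$

### A.4 Scope of the Local Clause

*Proof of Proposition 4(a).* Since $\beta\in\mathcal R$, we have $\ker\mathcal I\subseteq\beta^\perp=J(T_0)$. Hence $G_{\rm loc}\succ0$ forces $\mathcal I\succ0$.

Let $G$ be $G_0$ or $G_{\rm loc}$. In both cases $G\preceq\frac43I$ on the $(d-1)$-dimensional space $T_0$. Write $\|y\|_A^2=y^\top Ay$. Apply Lemma 1 to the $d$ coordinate vectors, and apply (6) with $H=I$ to $g=A^{-1/2}\zeta/\sigma$. With probability at least $1-2\delta$,
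$$\|A^{-1}\|_{\rm op}\le\operatorname{tr}A^{-1}\le\frac{40}m\operatorname{tr}\mathcal I^{-1},\qquad \|e\|_A^2\le\sigma^2\big(2d+4\log(1/\delta)\big)\le\frac{16m}{3}\rho(G^{-1})^2.$$

Up to an additive constant, $F(y)=\|y-\tilde\beta\|_A^2$. Each local estimator minimizes $F$ over a set containing a point $y_0$ with $\Pi_{T_0}y_0=z_0$ and $\|y_0-\beta\|\le r_0^2/b$. This point is $\beta$ for the spherical estimator and $b\theta_0+z_0$ for the linear one. The minimizer $\hat y$ therefore satisfies
$$\|\hat y-y_0\|_A\le2\|\tilde\beta-y_0\|_A\le2\|e\|_A+2\sqrt m\,r_0^2/b.$$
Finally, $\|\hat z-z_0\|\le\|A^{-1}\|_{\rm op}^{1/2}\|\hat y-y_0\|_A$, and $2\sqrt{40\cdot16/3}<30$. $\square$

*Proof of Proposition 4(b).* Take $b=1$ and $\delta=1/100$.

*The spherical estimator.* Let $d=2$ and let $\phi>0$ be small. Set
$$\beta=\theta_0=(\cos\phi,\sin\phi),\qquad r=\sin2\phi,\qquad r_0=\phi^2,\qquad \sigma^2=m\phi^4\sin^2\phi.$$
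Let $P_i=I$ with probability $\phi^4$, and $P_i=\operatorname{diag}(1,0)$ otherwise. Then $z_0=0$, $\mathcal I=\operatorname{diag}(1,\phi^4)$, $G_{\rm loc}=G_0\ge\sin^2\phi$, and $\|\kappa\|\le1/\sin\phi$. All sample conditions hold for large $m$. For fixed $C$, the right sides of (3) and (4) are $O(\phi^2)$, uniformly in $m$.

Let $N$ count the indices with $P_i=I$. The estimator chooses $\psi\in[-\phi,3\phi]$ to minimize
$$m(\cos\psi-\tilde\beta_1)^2+N(\sin\psi-\tilde\beta_2)^2.$$
Given $N\ge1$, the variables $\tilde\beta_1$ and $\tilde\beta_2$ are independent Gaussians, with means $\cos\phi$ and $\sin\phi$ and variances $\sigma^2/m$ and $\sigma^2/N$. As $m\to\infty$ we have $N/(m\phi^4)\to1$. So the event $\{N\ge1,\ \tilde\beta_1\ge\cos\phi,\ \tilde\beta_2<0\}$ has probability tending to $\Phi(-1)/2>0.07>2\delta$.

On this event, every $\psi>\phi$ is strictly worse than $\phi$, and every $\psi\in(0,\phi]$ is strictly worse than $-\psi$. Every minimizer thus has $\psi\le0$, and
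$$\|\hat z_{\rm sph}-z_0\|=\sin(\phi-\psi)\ge\sin\phi.$$
Choosing $\phi$ small and then $m$ large contradicts both (3) and (4).

*The linear estimator.* Let $\theta_0,v_1,\dots,v_n$ be an orthonormal basis of $\mathbb R^{n+1}$. Let $P_i$ project onto the line through $\theta_0\pm v_j$, with the sign and the index uniform and independent. Then $\mathcal I=\operatorname{diag}(1/2,\,I_n/(2n))$ and $\kappa=0$. With $m=\lceil n^{3/2}\rceil$, all sample conditions hold for large $n$.

With probability tending to one, each index $j$ occurs $N_j\ge1$ times. The coordinate $\hat\kappa_j$ is then the average of the corresponding $N_j$ signs. Given the counts, $\|\hat\kappa\|^2$ is a sum of independent $[0,1]$-valued variables. Its mean is $\sum_j1/N_j\ge n^2/m\to\infty$, and its variance is at most its mean. By Chebyshev's inequality, $\|\hat\kappa\|\to\infty$ in probability.

Fix $n$ so large that $\|\hat\kappa\|>4C$ with probability at least $1/2$. Take $\|z_0\|=r_0>0$ and let $\sigma\to0$. On that event, (8) shows that the error tends to $s\|\hat\kappa\|>2Cr_0^2$, whereas the right side of (4) tends to $Cr_0^2$. So (4) fails for small $\sigma$. Imposing $\|z\|\le r$ does not help: since $\|\hat\kappa\|\le\sqrt n$, that constraint is inactive in this limit once $r_0$ is small enough. $\square$
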